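# Estimating the Optimal Cost of Markovian Jump Linear Systems from Fewer Sample Paths than Modes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much passive data is needed to estimate the optimal quadratic cost of a discrete-time Markovian jump linear system with $N$ modes, known system matrices and unknown transition probabilities. We assume that the state weights are at least the identity and that the solution of the coupled algebraic Riccati equations has trace at most $\kappa$ in every mode. The bound $\kappa$ and the accuracy are held fixed. The optimal cost and gain at a given mode can then be estimated from $O(N/\log N)$ independent sample paths started there. The optimal average cost can be estimated from a single record of length $O(\tau+N/\log(2+N/\tau))$, where $\tau$ is a known bound on the mixing time. For a sufficiently small fixed error both orders are optimal, already for scalar systems. In contrast, finding a nearly optimal set of gains can require a record of length proportional to $N$. The upper bounds come from a general theorem on replacing a simulator with resets by passive observations, which also applies to discounted Markovian decision processes.

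*Key words:* jump systems, coupled Riccati equations, unknown transition probabilities, Monte Carlo methods, sample complexity.

## 1 Introduction

The subject of this paper is the Markovian jump linear system (MJLS)

$$x(k+1)=A_{\theta(k)}x(k)+B_{\theta(k)}u(k),\tag{1}$$

where $x(k)\in\mathbb R^n$ and $\theta(k)$ is an observed Markov chain on $\{1,\dots,N\}$ with transition matrix $\mathcal P=(p_{ij})$. The cost is

$$E\sum_{k\ge0}\Big(\|C_{\theta(k)}x(k)\|^2+\|D_{\theta(k)}u(k)\|^2\Big).\tag{2}$$

For $Y\ge0$ define the symmetric matrix $\mathcal R_i(Y)$ by

$$x'\mathcal R_i(Y)x=\min_u\big\{\|C_ix\|^2+\|D_iu\|^2+(A_ix+B_iu)'Y(A_ix+B_iu)\big\}.\tag{3}$$

The minimizer is $u=\mathcal F_i(Y)x$, where $\mathcal F_i(Y)=-(D_i'D_i+B_i'YB_i)^{-1}B_i'YA_i$. The optimal cost matrices $P_i$ and gains $F_i=\mathcal F_i(S_i)$ are determined by the coupled algebraic Riccati equations (CARE)

$$P_i=\mathcal R_i(S_i),\qquad S_i=\sum_jp_{ij}P_j.\tag{4}$$

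Costa and Aya [3] gave a Monte Carlo $TD(\lambda)$ method that solves (4) from sample paths when $\mathcal P$ is unknown. One of their motivations was the case in which $N$ is large and the value is wanted at only a few modes, from which paths are generated. Another was the case in which only past observations of the chain are available. Their algorithm, however, updates a matrix at every mode, and they do not bound the amount of data. Later temporal difference, policy gradient and certainty equivalence methods [2], [5], [9], [17] also learn a model, a value or a gain for every mode.

The difficulty is that $\mathcal R_j$ is nonlinear. One passage through a mode $j$ gives no unbiased sample of $\mathcal R_j(S_j)$. If a simulator can be reset to any mode already seen, nested sampling resolves this at a cost independent of $N$ [1], [11], [18]. Passive data allow no resets, and it is natural to expect that the relevant modes must then all be visited repeatedly.

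We show that this is not so. For bounded solutions of (4) and a small fixed error, the exact order is $N/\log N$ for independent paths from one mode. For the average cost, estimated from one record with mixing time at most $\tau$, it is

$$\Phi(N,\tau):=\tau+\frac{N}{\ln(2+N/\tau)}.\tag{5}$$

This is $o(N)$ whenever $\tau=o(N)$. The optimal cost can therefore be known while almost all modes are unseen, and before a controller attaining it can be found. We need no initial stabilizing gain, no fourth moment condition and no lower bound on the probabilities of the modes. The constants depend on $\kappa$ and on the accuracy, and they are very large.

The order $N/\log N$ is familiar for functionals of independent samples, such as entropy, support size and $L_1$ distance [10], [19], [20]. Our signed weights follow the extrapolation idea of Good and Toulmin [7], as developed in [15], [20], and our lower bound uses moment matching as in [20]. For Markov data, the entropy rate [8] and the missing mass [16] have been studied. Sublinear estimation of an optimal value is known for linear contextual bandits [12], which have one stage. Splicing recorded transitions is an old device, see for instance [6].

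The new ingredient is a splicing rule that handles any fixed depth of nesting and strongly dependent data. It asks for a reset at a mode with a frequency bounded by a multiple of the probability that a block of data contains that mode.

Section 2 contains the notation and some preliminary results. Section 3 describes the estimator and states the theorems, which are proved in Section 4. Section 5 gives a small example and Section 6 some final comments.

## 2 Notation and Preliminary Results

All matrices are real. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the induced norm.

**Definition 1** *A system is $\kappa$-regular if $C_i'C_i\ge I$ and $D_i'D_i>0$ for all $i$, and (4) has a positive semidefinite solution with $\operatorname{tr}P_i\le\kappa$ for all $i$.*

For such weights, a positive semidefinite solution exists exactly when the system is mean square stabilizable, and it is then unique [4]. Regularity implies that $n\le\kappa$ and that each $S_i$ lies in the convex set $\mathcal K:=\{Y:I\le Y\le\kappa I\}$. We denote by $\Pi$ the Frobenius projection onto $\mathcal K$, which is nonexpansive.

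**Definition 2** *The chain has mixing time at most $\tau$ if it has a stationary law $\pi$ and every row of $\mathcal P^\tau$ is within total variation distance $1/4$ of $\pi$.*

Every row of $\mathcal P^{k\tau}$ is then within $2^{-k}$ of $\pi$ [14]. We set

$$J:=\sum_i\pi_i\operatorname{tr}S_i=\sum_i\pi_i\operatorname{tr}P_i .$$

This is the optimal long run average cost when white noise of unit covariance, independent of the chain, is added to (1) [4, Chapter 4].

A *record of length $M$* is a path $\theta(0),\dots,\theta(M)$ with arbitrary $\theta(0)$. Estimators may be randomized. They know the system matrices and the bounds $N,\kappa,\tau$, but not $\mathcal P$ or $\pi$.

Lemmas 1–3 are proved in Section 4.

**Lemma 1** *For a $\kappa$-regular system and $Y,Z\in\mathcal K$,*

$$\|\mathcal R_i(Y)-\mathcal R_i(Z)\|\le\kappa^2\|Y-Z\|,$$

$$\big\|(D_i'D_i+B_i'S_iB_i)^{1/2}(\mathcal F_i(Y)-F_i)\big\|_2\le\kappa\|Y-S_i\|.$$

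Let $\mathcal T$ be a finite rooted tree. The *chain indexed by $\mathcal T$* is a random labelling $X=(X_v)$ of its vertices by modes. Once $v$ is labelled, its children receive independent labels with law $p_{X_v,\cdot}$. This is what a simulator with resets produces.

On the complete $K$-ary tree of depth $H$, put $Z_v=I$ at the leaves and, at the other vertices,

$$Z_v=\Pi\Big(\frac1K\sum_{c\text{ child of }v}\mathcal R_{X_c}(Z_c)\Big).\tag{6}$$

The next lemma is the sparse sampling argument of [11], adapted to (4).

**Lemma 2** *For every $\kappa$ and $\varepsilon>0$ there are $K$ and $H$ such that, for every $\kappa$-regular system and every root label $i$, we have $E\|Z_{\rm root}-S_i\|\le\varepsilon$.*

For $t>0$ and $\nu=0,1,\dots$ define the weights

$$w(\nu):=1-\frac{2(-4t)^\nu\,\nu!}{(2\nu+2)!}.\tag{7}$$

Note that $w(0)=0$. Nevertheless their mean is close to one even for a count that is usually zero, provided $t$ is large.

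**Lemma 3**

*a) $|w(\nu)|\le e^t$ for all $\nu$.*

*b) If $\nu$ is Poisson with mean $\mu>0$, then $Ew(\nu)=1-\delta(\mu)$, where*

$$0\le\delta(\mu):=e^{-\mu}\frac{\sin^2\sqrt{t\mu}}{t\mu}\le\min\Big\{1,\frac1{t\mu}\Big\}.$$

*c) Let $g_1,g_2,\dots\in[-G,G]$, let $\bar g_\nu$ be the mean of the first $\nu$ of them, and let $\bar g_0=0$. Then*

$$|w(\nu+1)\bar g_{\nu+1}-w(\nu)\bar g_\nu|\le\frac{4e^tG}{\nu+1}.$$

We shall also use the Poincaré inequality for Poisson processes.

**Lemma 4** *Let $\Xi$ be a Poisson process with intensity measure $\mathsf m$ on a finite set, and let $V(\Xi)$ be bounded. Then*

$$\operatorname{Var}V(\Xi)\le\int E\big(V(\Xi+b)-V(\Xi)\big)^2\,\mathsf m(db),$$

*where $\Xi+b$ is $\Xi$ with one point added at $b$.*

**Proof.** See [13, Chapter 18]. ■

## 3 The Estimator and the Main Results

Fix a tree $\mathcal T$ with $q\ge1$ ordered edges, and a known function $f$ from labellings of $\mathcal T$ to $[-1,1]$. We want to estimate $\varphi:=Ef(X)$, where the root has law $\pi$. The parameters are $t>0$ and integers $\ell,m\ge1$.

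**Sweeps.** A *partial labelling* $z$ assigns modes to a subtree containing the root. An edge is *open* if its parent end is labelled and its child end is not. The *mode* of an open edge is the label of its parent end. For incomplete $z$, let $j(z)$ be the mode of the first open edge.

Let $\omega=(\omega_0,\dots,\omega_{q\ell})$ be a path with $\omega_0=j(z)$. The *sweep* of $z$ along $\omega$ examines $s=0,1,\dots$ in turn. If some open edge has mode $\omega_s$, the child end of the first such edge receives the label $\omega_{s+1}$. We call this an *assignment at $\omega_s$*. The sweep ends when the labelling is complete, or when $\ell$ consecutive values of $s$ have produced no assignment. We denote the result by $z\circ\omega$. There is an assignment at $s=0$, and every assignment has $s\le(q-1)\ell$, so the path is long enough.

The *ideal sampler* labels the root from $\pi$. It then sweeps along fresh paths of the chain, each started at the current $j(z)$, until the labelling is complete. There are at most $q$ sweeps. Each sweep after the first is called a *reset at $j(z)$*.

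**Replacing resets by data.** A *block* is a stationary path of the chain with $(q+1)\ell$ entries. A block $b$ *meets* $j$ if $j$ occurs among its first $\ell$ entries. In that case $\omega(b,j)$ denotes the path of $q\ell$ steps in $b$ that starts at the first occurrence of $j$.

Suppose we have independent blocks, divided into groups $0,\dots,q-1$. Group $0$ has $m$ blocks, and the other groups have independent Poisson sizes of mean $m$. Let $\nu_{r,j}$ be the number of blocks of group $r$ that meet $j$.

Set $G_r(z)=f(z)$ for complete $z$ and all $r$. For incomplete $z$ set $G_q(z)=0$ and, for $r=q-1,\dots,1$ and $j=j(z)$,

$$G_r(z):=\frac{w(\nu_{r,j})}{\nu_{r,j}}\sum_{\substack{b\text{ in group }r\\ b\text{ meets }j}}G_{r+1}\big(z\circ\omega(b,j)\big).\tag{8}$$

The right side is read as $0$ if $\nu_{r,j}=0$. Let $z(b)$ be the result of labelling the root with the first entry of $b$ and sweeping along $b$. The estimate is

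$$U:=\frac1m\sum_{b\text{ in group }0}G_1(z(b)).\tag{9}$$

Given one record, the algorithm is therefore:

i) Cut $2qm$ blocks from the record, each preceded by a gap of $\ell$ transitions.

ii) Draw the group sizes and form the groups. Return $0$ if the blocks do not suffice.

iii) Otherwise return $U$, truncated to $[-1,1]$.

Call the output $\hat\varphi$.

**Theorem 1** *There is an absolute constant $c_0$ with the following property. For all $N,\tau,q$ and $\varepsilon\in(0,1]$, the parameters $t,\ell,m$ can be chosen so that the algorithm uses a record of length at most*

$$c_0\,(q/\varepsilon)^9\,\Phi(N,\tau)$$

*and $E|\hat\varphi-\varphi|\le\varepsilon$ for every chain with at most $N$ modes and mixing time at most $\tau$.*

For the control problem we obtain matching upper and lower bounds. Below, $c_1,\varepsilon_0>0$ and $N_0$ are absolute constants.

**Theorem 2 (one record)**

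*a) For every $\kappa$ and $\varepsilon>0$ there is $c(\kappa,\varepsilon)$ such that a record of length $M\ge c(\kappa,\varepsilon)\Phi(N,\tau)$ yields an estimate with $E|\hat J-J|\le\varepsilon$. This holds for every $\kappa$-regular system with at most $N$ modes and mixing time at most $\tau$.*

*b) Let $N\ge2$, $\tau\ge10$ and $M\le c_1\Phi(N,\tau)$. Every estimator has $E|\hat J-J|\ge\varepsilon_0$ for some scalar $3$-regular system with at most $N$ modes and mixing time at most $\tau$, and some initial mode.*

*c) Let $N\ge7$ and $M\le(N-1)/6$. Every rule that maps the record to gains $\hat F_1,\dots,\hat F_N$ has expected average cost at least $J+1/256$ for some scalar $3$-regular system with at most $N$ modes and mixing time at most $10$, and some initial mode.*

**Theorem 3 (independent paths from a mode $o$)**

*a) For every $\kappa$ and $\varepsilon>0$ there are $c(\kappa,\varepsilon)$ and $H(\kappa,\varepsilon)$ such that $M\ge c(\kappa,\varepsilon)N/\ln N$ paths of length $H$ yield $\hat S\in\mathcal K$ with $E\|\hat S-S_o\|\le\varepsilon$. This holds for every $\kappa$-regular system with $N\ge2$ modes, without any mixing assumption.*

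*b) Let $N\ge N_0$ and $M\le c_1N/\ln N$. Every estimator of $S_o$, $P_o$ or $F_o$ from $M$ paths of any length has expected error at least $\varepsilon_0$ for some scalar $3$-regular system with at most $N$ modes.*

By Lemma 1, part a) also gives the estimates $\mathcal R_o(\hat S)$ and $\mathcal F_o(\hat S)$ of the optimal cost and gain at $o$. Their expected errors, in the norms of that lemma, are at most $\kappa^2\varepsilon$ and $\kappa\varepsilon$.

**Corollary 1** *Consider a Markovian decision process with $N\ge2$ states, a fixed finite action set, known rewards in $[0,1]$ and a fixed discount factor $\alpha<1$. Let it be observed under uniformly random actions, and let $V^*$ be its optimal value function. To any fixed accuracy, $V^*(o)$ can be estimated from $O(N/\log N)$ episodes started at $o$. If the observed state chain has mixing time at most $\tau$ and stationary law $\pi$, then $\sum_i\pi_iV^*(i)$ can be estimated from one record of length $O(\Phi(N,\tau))$.*

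**Remark 1** *The sums (8)–(9) can be evaluated by Monte Carlo: choose an eligible block uniformly at each reset and multiply the weights. With the parameters chosen in Section 4, each run returns a number bounded by $m^{1/4}$. Hence $\lceil\sqrt m/\varepsilon^2\rceil$ runs add at most $\varepsilon$ to the expected error.*

## 4 Proofs

We begin with the lemmas of Section 2.

**Proof.** Lemma 1: By (3), $\mathcal R_i$ is monotone and concave, and $\mathcal R_i(0)\ge I$. For $Y\in\mathcal K$ we have $Y\le\kappa S_i$, so $\mathcal R_i(Y)\le\kappa P_i\le\kappa^2I$. With $\Gamma=A_i+B_i\mathcal F_i(Y)$ we have $\Gamma'\Gamma\le\Gamma'Y\Gamma\le\mathcal R_i(Y)$, and hence $\|\Gamma\|_2\le\kappa$. The derivative of $\mathcal R_i$ at $Y$ is $\Delta\mapsto\Gamma'\Delta\Gamma$, which gives the first inequality.

Put $W=D_i'D_i+B_i'S_iB_i$. From $D_i'D_i\mathcal F_i(Y)+B_i'Y\Gamma=0$ we get

$$W(\mathcal F_i(Y)-F_i)=B_i'(S_i-Y)\Gamma .$$

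The second inequality follows because $B_iW^{-1}B_i'\le S_i^{-1}\le I$. ■

**Proof.** Lemma 2: Let $Y_i^0=I$ and $Y_i^{k+1}=\sum_jp_{ij}\mathcal R_j(Y_j^k)$. By monotonicity, $I\le Y_i^k\le S_i$. If $Y_j^k\ge(1-\beta)S_j$ with $\beta\in[0,1]$, concavity gives

$$\mathcal R_j(Y_j^k)\ge(1-\beta)P_j+\beta I\ge\big(1-\beta(1-1/\kappa)\big)P_j .$$

Starting from $\beta=1$ we obtain $\|S_i-Y_i^H\|\le\kappa(1-1/\kappa)^H$.

Let $e_k$ be the maximum over $i$ of $E(\|Z_v-Y_i^k\|\mid X_v=i)$, for a vertex $v$ at height $k$. Since $\|\mathcal R_j(Y_j^k)\|\le\kappa$, Lemma 1 gives

$$e_0=0,\qquad e_{k+1}\le\kappa^2e_k+\kappa/\sqrt K .$$

Choose first $H$ and then $K$ large. ■

**Proof.** Lemma 3: Write $w(\nu)=1-v(\nu)$. The inequality $4^\nu\le(2\nu+1)\binom{2\nu}{\nu}$ gives $|v(\nu)|\le t^\nu/(\nu+1)!$. Together with $w(0)=0$ this proves a). Part b) is the expansion

$$\frac{\sin^2\sqrt y}{y}=\sum_{\nu\ge0}\frac{2(-4y)^\nu}{(2\nu+2)!}$$

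at $y=t\mu$. For c), combine a) with $|w(\nu+1)-w(\nu)|\le2e^t/(\nu+1)$ and $|\bar g_{\nu+1}-\bar g_\nu|\le2G/(\nu+1)$. ■

Theorem 1 rests on two propositions. Let $h_j$ be the probability that a block meets $j$.

**Proposition 1** *The ideal sampler produces the chain indexed by $\mathcal T$ with root law $\pi$. Its expected number of resets at $j$ is at most $qh_j/\ell$.*

**Proof.** At each assignment the edge is chosen before the next transition is seen. Given the past, the new label therefore has law $p_{i,\cdot}$, where $i$ is the mode of that edge. Fix a complete labelling $\xi$. After each assignment consider

$$1_{\{\text{the labels so far agree with }\xi\}}\prod_{\text{unassigned edges }(v,c)}p_{\xi_v\xi_c}.$$

This is a martingale over the $q$ assignments. Comparing its initial and final means gives $\Pr(X=\xi)=\pi_{\xi_{\rm root}}\prod_{(v,c)}p_{\xi_v\xi_c}$, as required.

In particular every vertex has law $\pi$, so the expected number of assignments at $j$ is $q\pi_j$. Call an assignment at $j$, made at time $s$, an *escape* if none of $\omega_{s+1},\dots,\omega_{s+\ell}$ equals $j$. Let $\eta_j$ be the probability that the chain started at $j$ does not return to $j$ within $\ell$ steps. Assignment times are stopping times, so the expected number of escapes at $j$ is $q\pi_j\eta_j$.

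Consider a reset at $j$, caused by an open edge $e$. When the parent end of $e$ was labelled, the current path stood at $j$ and $e$ became open, so an assignment at $j$ followed at once. Take the last assignment at $j$ before the reset. The edge $e$ is open from that assignment until the reset. Had its path returned to $j$ within $\ell$ steps, the sweep would still have been running and would have made another assignment at $j$. That last assignment is therefore an escape.

Every reset at $j$ itself begins with an assignment at $j$, so distinct resets correspond to distinct escapes. The expected number of resets at $j$ is thus at most $q\pi_j\eta_j$.

Finally, for a stationary path the events

$$\{\theta(s)=j,\ \theta(s+1)\ne j,\dots,\theta(s+\ell)\ne j\},\qquad s=0,\dots,\ell-1,$$

are disjoint. Each has probability $\pi_j\eta_j$ and implies that $j$ is among the first $\ell$ entries. Hence $\ell\pi_j\eta_j\le h_j$. ■

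**Proposition 2** *For independent blocks,*

$$|EU-\varphi|\le\frac{qN}{tm\ell},\qquad \operatorname{Var}U\le\frac{32q^3e^{2qt}}{m}.$$

**Proof.** Modes with $h_j=0$ are almost surely never used, and we omit them. The count $\nu_{r,j}$ is Poisson with mean $mh_j$. Given this count, the paths $\omega(b,j)$ in (8) are independent paths of the chain started at $j$, by the strong Markov property. The function $G_{r+1}$ depends only on later groups. By Lemma 3 b), averaging (8) over group $r$ gives

$$(1-\delta(mh_j))\,E_\omega\, G_{r+1}(z\circ\omega),$$

where $\omega$ is a fresh path from $j$.

Now kill the ideal sampler with probability $\delta(mh_j)$ at each reset at $j$. Let $\sigma_r$ be the resulting subprobability law of the labelling after $r$ sweeps, complete labellings being left unchanged. Averaging successively over groups $0,\dots,r-1$ gives

$$U_r:=E(U\mid\text{groups }r,\dots,q-1)=\sum_z\sigma_r(z)G_r(z),\qquad1\le r\le q.\tag{10}$$

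In particular $EU=U_q$ differs from $\varphi$ by at most the probability of being killed. By Proposition 1 this probability is at most

$$\sum_j\frac{qh_j}{\ell}\cdot\frac1{tmh_j}\le\frac{qN}{tm\ell}.$$

For the variance put $U_0=U$. By orthogonality of martingale differences,

$$\operatorname{Var}U=\sum_{r=0}^{q-1}E\operatorname{Var}(U_r\mid\text{groups after }r).$$

Lemma 3 a) gives $|G_r|\le e^{(q-r)t}$, so the term $r=0$ is at most $e^{2qt}/m$.

Let $r\ge1$ and fix the later groups. By Proposition 1, the $\sigma_r$-mass of the incomplete $z$ with $j(z)=j$ is at most $qh_j/\ell$. By (10) and Lemma 3 c), adding a block $b$ to group $r$ changes $U_r$ by at most

$$\sum_{j:\ b\text{ meets }j}\frac{qh_j}{\ell}\cdot\frac{4e^{qt}}{\nu_{r,j}+1}.\tag{11}$$

A Poisson variable $\nu$ of mean $\mu$ satisfies

$$E(\nu+1)^{-2}\le2E[(\nu+1)(\nu+2)]^{-1}\le2/\mu^2 .$$

Since $b$ meets at most $\ell$ modes, the $L^2$ norm of (11) is at most $4\sqrt2\,qe^{qt}/m$. Group $r$ is a Poisson process of total intensity $m$, so Lemma 4 bounds the $r$-th term by $32q^2e^{2qt}/m$. Summing over $r$ completes the proof. ■

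**Proof.** Theorem 1: Put $\rho=2+N/\tau$ and $\Lambda=24^4q^6/\varepsilon^4$. Choose

$$m=\Big\lceil\frac{\Lambda\rho}{\ln^2\rho}\Big\rceil,\qquad \ell=\tau\lceil2\log_2m\rceil,\qquad t=\frac{\ln m}{4q}.$$

After each gap, the conditional law of the mode is within $m^{-2}$ of $\pi$. The $2qm$ pieces cut from the record are therefore within total variation distance $2q/m$ of independent blocks. By Chebyshev's inequality they suffice to form the groups, except with probability at most $1/m$. Since $|\hat\varphi-\varphi|\le2$, Proposition 2 gives

$$E|\hat\varphi-\varphi|\le\frac{4q^2N}{m\ell\ln m}+\frac{6q^{3/2}}{m^{1/4}}+\frac{6q}{m}.\tag{12}$$

For $\rho\ge2$ we have $\rho/\ln^2\rho\ge\max\{1,\sqrt\rho/3\}$. Hence $m\ge\Lambda$ and $\ln m\ge\frac12\ln\rho$. The last two terms of (12) then total at most $\varepsilon/2$. Moreover

$$m\ell\ln m\ge2m\tau\ln^2m\ge\Lambda N/2,$$

so the first term is at most $8q^2/\Lambda\le\varepsilon/2$.

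The length used is at most $2qm(q+2)\ell$. As $\ln m=O(\ln\Lambda\cdot\ln\rho)$, this is

$$O\Big(q^2\Lambda\ln\Lambda\cdot\frac{\tau\rho}{\ln\rho}\Big)=O\big((q/\varepsilon)^9\Phi(N,\tau)\big).\qquad■$$

**Proof.** Theorems 2 a) and 3 a): For Theorem 2 a), apply Theorem 1 to the tree of Lemma 2 and to $f=\kappa^{-2}\operatorname{tr}Z_{\rm root}$. The tree and the accuracies required depend only on $\kappa$ and $\varepsilon$.

For Theorem 3 a), take $K,H$ from Lemma 2. Form an auxiliary chain whose states are a symbol $*$ and the pairs $(k,j)$ with $0\le k\le H$. From $*$ it moves to $*$ or to $(0,o)$, each with probability $1/2$. For $k<H$ it moves from $(k,i)$ to $(k+1,j)$ with probability $p_{ij}$. From $(H,i)$ it moves to $*$. A record of length $M$ of this chain can be assembled from at most $M$ of the given paths.

From any state, the auxiliary chain is at $*$ after $H+1$ steps with probability at least $2^{-H-1}$. Its mixing time is therefore bounded in terms of $H$. The stationary probability of $(0,o)$ is $1/(H+3)$.

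Apply Theorem 1 to each of the at most $\kappa^2$ entries of

$$\kappa^{-1}Z_{\rm root}1_{\{X_{\rm root}=(0,o)\}},$$

with (6) computed from the second coordinates of the labels. Multiply the result by $\kappa(H+3)$ and project onto $\mathcal K$. The length needed is $O(N/\ln N)$, with a constant depending only on $\kappa$ and $\varepsilon$. ■

**Proof.** Corollary 1: Let $\mathcal A$ be the action set, and take as mode the pair (previous action, current state). This increases the mixing time by at most one. Replace (6) by $Z_v=0$ at the leaves and, at a vertex with state $i$,

$$Z_v=\max_{a\in\mathcal A}\Big\{r(i,a)+\frac{\alpha|\mathcal A|}{K}\sum_{\text{children }c\text{ with action }a}Z_c\Big\},$$

truncated to $[0,1/(1-\alpha)]$. The expected error $e_k$ relative to $k$ steps of value iteration satisfies

$$e_{k+1}\le|\mathcal A|e_k+\frac{|\mathcal A|^{3/2}}{(1-\alpha)\sqrt K}.$$

Value iteration has error at most $\alpha^H/(1-\alpha)$ after $H$ steps. This replaces Lemma 2, and the preceding proof applies. ■

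We turn to the lower bounds. They use scalar systems with $B_i=D_i=1$. There is a hub $o$, with $A_o=0$ and $C_o=1$, and there are $2T$ *tracks* of $L$ *cells* each. A cell has one *decision mode*, with $A_i=C_i=1$, and two *outcome modes*, with $A_i=0$ and with $C_i^2=1$ and $C_i^2=3$ respectively. This makes $6TL+1$ modes.

The chain leaves the hub with probability $1/(2L)$ per step. It then enters the first decision mode of a track, chosen with probability proportional to a *rate* attached to the track. From a decision mode it moves to an outcome mode of the same cell. From there it moves to the next decision mode, or to the hub after the last cell. Tracks have one of two types:

- On a *random* track, each decision mode leads to either outcome with probability $1/2$.
- On a *frozen* track, each decision mode always leads to the same outcome. These outcomes are chosen by independent fair coins when $\mathcal P$ is drawn.

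At modes with $A_i=0$ we have $P_i=C_i^2$. At a decision mode, $P_i=1+S_i/(1+S_i)$. On a random track this gives $(S_i,P_i)=(2,5/3)$. On a frozen track it gives $(1,3/2)$ or $(3,7/4)$, with mean $(2,13/8)$. All these systems are $3$-regular.

From any mode, the chain is at the hub after $2L$ steps with probability at least $(1-1/(2L))^{2L}\ge1/4$. Since $(3/4)^5<1/4$, the mixing time is at most $10L$. The hub has stationary probability $1/2$.

Let $y$ be the probability that the track entered is random, and let $\varpi$ be the largest probability of entering one particular track. Averaging over the independent frozen outcomes gives

$$J=\frac12+\frac14\Big(\frac{29}{8}+\frac{y}{24}\Big)+\zeta,\qquad E(\zeta^2\mid\text{rates and types})=O(\varpi).\tag{13}$$

**Proposition 3** *Let $d=\lceil\log_2T\rceil$. There are two priors on the rates and types such that, as $T\to\infty$ and uniformly in $L$:*

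*a) $\varpi\to0$ in probability under both. For some $s_T>1/16$, in probability, $y-(1+s_T)/2\to0$ under the first and $y-(1-s_T)/2\to0$ under the second.*

*b) The two laws of the first $\lfloor T/(100d)\rfloor$ traversals of tracks are at total variation distance $o(1)$.*

**Proof.** For $a=-d,\dots,d$ put

$$\chi_a=\binom{2d}{d+a}\Big/\binom{2d}{d},\qquad \mu_a=\frac{1+a^2}{50d}\le\frac d{25}.$$

Independently for each $a$, create a Poisson number of tracks of rate $\mu_a$, with mean $T\chi_a/(1+a^2)^2$. Place them at uniformly random distinct positions among the $2T$ available, and give the other positions rate zero. Since $\sum_a(1+a^2)^{-2}<1.7$, the number created lies between $1$ and $2T$ with probability $1-o(1)$. Otherwise use any fixed configuration.

Under the first prior, the tracks with even $a$ are random and those with odd $a$ are frozen. Under the second prior the types are exchanged.

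a) The total rate of the tracks with index $a$ has mean $T\chi_a/(50d(1+a^2))$ and variance at most $T/(50d)^2$. The overall rate is therefore at least $(1-o(1))T/(50d)$ with high probability, and $\varpi=O(d^2/T)$. By Chebyshev's inequality, $y$ concentrates as stated, with

$$s_T=\sum_a\frac{(-1)^a\chi_a}{1+a^2}\Big/\sum_a\frac{\chi_a}{1+a^2}.$$

The denominator is less than $4$. For the numerator, evaluate at $z=\sqrt{-1}$ the partial fraction identity

$$\sum_{a=-d}^d\binom{2d}{d+a}\frac{(-1)^a}{z-a}=\frac{(-1)^d(2d)!}{\prod_{a=-d}^d(z-a)} .$$

It shows that the numerator equals $\prod_{a=1}^da^2/(1+a^2)$, which exceeds $1/4$.

b) Let each track be traversed an independent Poisson number of times, with mean equal to its rate, and list the traversals in random order. Given $\mathcal P$, this is a Poisson number of independent traversals with the correct law. That number exceeds $T/(100d)$ with probability $1-o(1)$, so it suffices to compare the two laws of this list.

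Consider the following counts: the number of tracks traversed exactly once and, for each $\nu\ge2$ and each type, the number of tracks of that type traversed $\nu$ times. Apart from the exceptional event above, the list is generated from these counts by the same rule under both priors. Indeed the positions are uniformly random, and a single traversal shows $L$ independent fair outcomes whatever the type.

The counts are independent Poisson variables. The first has the same mean under both priors. For each $\nu\ge2$, the change of prior exchanges two means whose difference is

$$\Delta_\nu=T\sum_a\frac{(-1)^a\chi_a}{(1+a^2)^2}\,e^{-\mu_a}\frac{\mu_a^\nu}{\nu!}.$$

The distance between the two laws of the counts is thus at most $2\sum_{\nu\ge2}|\Delta_\nu|$.

Put $\psi_r=\sum_a(-1)^a\chi_a(1+a^2)^{-2}\mu_a^r$. For $2\le r\le d+1$ this is a multiple of the $2d$-th finite difference of a polynomial of degree less than $2d$, so $\psi_r=0$. For all $r$ we have $|\psi_r|\le2(d/25)^r$. Expanding $e^{-\mu_a}$ and using $r!\ge(r/e)^r$, we get

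$$\sum_{\nu\ge2}|\Delta_\nu|\le T\sum_{r\ge d+2}\frac{2^r|\psi_r|}{r!}\le2T\sum_{r\ge d+2}4^{-r}\le\frac1T.\qquad■$$

**Proof.** Theorems 2 b) and 3 b): Suppose first that $N/\tau$ exceeds a large absolute constant. Take $L=\lfloor\tau/10\rfloor$ and $T=\lfloor(N-1)/(6L)\rfloor$, and start at the hub. A record of length $M$ is determined by at most $M/(2L)+1$ traversals and by the holding times at the hub, which carry no information.

The quantity $LT/d$ is at least an absolute multiple of $\Phi(N,\tau)$. For small $c_1$, Proposition 3 b) therefore shows that the two priors give almost the same law to the record. By (13) and Proposition 3 a), $J$ concentrates under them at two values at least $1/1536$ apart. Under one of the priors, any estimator then errs by a third of this gap with probability at least $1/3$. This gives the claimed bound for some system.

If $N/\tau$ is below that constant, then $\Phi(N,\tau)=O(\tau)$. Take two modes with $A_i=0$, $C_1^2=1$ and $C_2^2=3$. Let $(p_{12},p_{21})$ be $(1/\tau,2/\tau)$ or $(2/\tau,1/\tau)$. Both chains have mixing time at most $\tau$, and $J$ equals $5/3$ or $7/3$. A record of length $M\le\tau/10$ started at mode $1$ is constant with probability at least $4/5$ in both cases. This completes the proof of Theorem 2 b).

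For Theorem 3 b) take $L=1$ and $T=\lfloor(N-1)/6\rfloor$. Make the outcome modes absorbing, let the hub be left at once, and set $A_o=1$. Each path contains one traversal. Under either prior, $S_o=13/8+y/24+o(1)$ in probability. Both $P_o=1+S_o/(1+S_o)$ and $F_o=-S_o/(1+S_o)$ have derivatives bounded away from zero for $S_o\in[3/2,7/4]$. Proposition 3 gives the result as before. ■

**Proof.** Theorem 2 c): Take $L=1$ and $T=\lfloor(N-1)/6\rfloor$. Let all $2T$ tracks be frozen and equally likely, and start at the hub. The record misses at least half of the tracks, so the unseen decision modes have stationary probability at least $1/8$. At each of them $F_i$ equals $-1/2$ or $-3/4$ with equal probability, independently of the record. Hence $E((\hat F_i-F_i)^2\mid\text{record})\ge1/64$.

The additive noise gives $E(x(k)^2\mid\theta(k))\ge1$ for $k\ge1$. By completion of squares, the average cost of $\hat F$ is either infinite or at least

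$$J+\sum_i\pi_i(1+S_i)(\hat F_i-F_i)^2 .$$

The expected excess over $J$ is at least $\frac18\cdot2\cdot\frac1{64}=\frac1{256}$. This bound therefore holds for some choice of the frozen outcomes. ■

## 5 Numerical Example

The effect of the weights can be computed exactly for the system used in Theorem 3 b). Let the $2T$ tracks be equally likely. For large $T$ we have $S_o\approx13/8+y/24$, and $y/2$ is the probability that two independent transitions from the same decision mode differ. Estimating it calls for one reset.

Take one group of $m$ paths and a second group whose size is Poisson with mean $m$. For each path of the first group, find the $\nu$ paths of the second group that use the same track. Multiply the fraction of them with a different outcome by $w(\nu)$, and average over the first group. The mean of this statistic is $(1-\delta(\mu))\,y/2$, where $\mu=m/(2T)$.

For $\mu=1/4$ the relative bias, computed from Lemma 3, is as follows.

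| Weights | Relative bias |
|---|---|
| $1_{\{\nu\ge1\}}$ | $0.779$ |
| (7) with $t=10$ | $0.311$ |
| (7) with $t=20$ | $0.096$ |

Without weights, the last figure would need $\mu\approx2.34$, more than nine times as much data. The price is variance: for $t=10$ the weights $w(1),w(2),w(3)$ are $13/3$, $-71/9$ and $421/21$. Averaging over many paths compensates for weights of size $e^t$ as long as $t$ is a small multiple of $\ln m$. This is the origin of the logarithm in (5).

## 6 Conclusion

For bounded solutions of the CARE and a small fixed error, we have found the order of the amount of data needed in the two situations that motivated [3]. It is $N/\log N$ sample paths for the optimal cost and gain at one mode. It is $\tau+N/\log(2+N/\tau)$ past observations for the optimal average cost. When $\tau=o(N)$, estimating this cost is strictly easier in the worst case than finding gains that attain it.

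The constant in Theorem 1 is polynomial in the size of the tree, but the tree supplied by Lemma 2 is very large. The sharp dependence on $\kappa$ and $\varepsilon$ remains open.

## References

[1] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.

[2] R. L. Beirigo, M. G. Todorov, and A. M. S. Barreto. Online TD(λ) for discrete-time Markov jump linear systems. *IEEE Conference on Decision and Control*, 2018.

[3] O. L. V. Costa and J. C. C. Aya. Monte Carlo TD(λ)-methods for the optimal control of discrete-time Markovian jump linear systems. *Automatica*, 38, 2002.

[4] O. L. V. Costa, M. D. Fragoso, and R. P. Marques. *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

[5] Z. Du, Y. Sattar, D. A. Tarzanagh, L. Balzano, S. Oymak, and N. Ozay. Certainty equivalent quadratic control for Markov jump systems. arXiv:2105.12358, 2021.

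[6] R. Fonteneau, S. A. Murphy, L. Wehenkel, and D. Ernst. Batch mode reinforcement learning based on the synthesis of artificial trajectories. *Annals of Operations Research*, 208, 2013.

[7] I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43, 1956.

[8] Y. Han, J. Jiao, C.-Z. Lee, T. Weissman, Y. Wu, and T. Yu. Entropy rate estimation for Markov chains with large state space. *NeurIPS*, 2018.

[9] J. P. Jansch-Porto, B. Hu, and G. Dullerud. Policy learning of MDPs with mixed continuous/discrete variables: a case study on model-free control of Markovian jump systems. arXiv:2006.03116, 2020.

[10] J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Information Theory*, 64, 2018.

[11] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 2002.

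[12] W. Kong, G. Valiant, and E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. *AISTATS*, 2020.

[13] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[14] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, 2nd edition. American Mathematical Society, 2017.

[15] A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *Proc. National Academy of Sciences*, 113, 2016.

[16] A. Pananjady, V. Muthukumar, and A. Thangaraj. Just Wing It: near-optimal estimation of missing mass in a Markovian sequence. *J. Machine Learning Research*, 25, 2024.

[17] Y. Sattar, Z. Du, D. A. Tarzanagh, L. Balzano, N. Ozay, and S. Oymak. Identification and adaptive control of Markov jump systems: sample complexity and regret bounds. arXiv:2111.07018, 2021.

[18] B. Şen, Y. Hu, and D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075, 2026.

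[19] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

[20] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 2019.
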